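# Directional Pruning Sparsifies Arbitrary Wide Networks without Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional pruning aims to remove weights from a network while staying in the valley of minima found by stochastic gradient descent (SGD). It is implemented by generalized regularized dual averaging (gRDA), for which the existing guarantee covers only a vanishing amount of pruning. We prove that gRDA with a small learning rate removes almost all weights of a wide network while the training loss stays small. The network is Gaussian-initialized and may have any depth and any standard activation. No convexity, Hessian condition or lazy training is assumed. For width $m$ and $N$ samples, the fraction of nonzero weights falls to $\tilde O((N/m)^{1/3})$. Under a gradient bound it falls to $\tilde O((N/m)^{1/2})$, and this exponent is optimal for gRDA. Above the cube-root density, the surviving weights are asymptotically those that were largest at initialization, whatever the data. The proof shows that low-rank gradients, however they adapt, can hold only a small part of a Gaussian matrix above a rising threshold.

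## 1 Introduction

Sparse networks are cheaper to store and to evaluate than dense ones. The usual way to obtain one is to delete small weights and then retrain, since the deletion damages the fit [11]. Chao, Wang, Xing and Cheng [10] proposed to avoid retraining by shrinking the weights along flat directions of the loss. They called this *directional pruning* and implemented it with the gRDA algorithm of [9]. In their experiments it removes about 90% of the weights and ends in the same valley as SGD.

Their theorem identifies the direction in which gRDA departs from SGD. It holds at a fixed time, as the learning rate and the pruning threshold both tend to zero, so the fraction of pruned weights also tends to zero. The main question remains: does gRDA reach high sparsity without leaving the valley, and how high?

### 1.1 Low-rank gradients against a random initialization

In continuous time, gRDA moves each nonzero weight with velocity $-\partial_j\ell-\dot g\operatorname{sign}(w_j)$, where $\ell$ is the loss and $g$ is the threshold. Hence
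$$
\frac{d\ell}{dt}=-\sum_{j:\,w_j\neq0}(\partial_j\ell)^2-\dot g\,\langle\nabla\ell,\operatorname{sign}(\mathbf w)\rangle .
$$
Pruning raises the loss only through the correlation between the gradient and the sign pattern. With $N$ samples, the gradient of a fully connected layer has rank at most $N$. The signs start out random, so this correlation is small at first.

The difficulty is feedback. The gradient affects which weights survive, and so it can align the sign pattern with itself. We show that, by the time the density has fallen to $\rho$, this feedback has amplified the relevant energy by at most $\tilde O(1/\rho)$.

**Main result (informal).** *Take hidden layers of size $m\times m$, initialized with $\mathcal N(0,2/m)$ entries. Suppose SGD reaches loss at most $\varepsilon$ on $N\ll m$ samples, moving each layer by $O(\sqrt N)$ in Frobenius norm and $O(N)$ in nuclear norm. Then gRDA, started there, reaches density $\tilde O(\rho)$ for any $\rho\ge(N/m)^{1/3}$. The loss is $\tilde O(\varepsilon/\rho)$ along the whole path.*

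If SGD interpolates the data, then $\varepsilon$ can be taken arbitrarily small.

### 1.2 Contributions

Theorem 3.1 bounds the loss and the sparsity of gRDA and identifies its mask. It holds on one event for the initialization, simultaneously for all losses with low-rank or approximately low-rank gradients. Section 4 derives the cube-root and square-root laws, treats gRDA started from the random initialization as in [10], and proves a lower bound that matches the square-root law.

To our knowledge, this is the first guarantee that a first-order training algorithm brings a general deep network to vanishing density at small loss without an assumption on the shape of the loss landscape. Slow motion along a valley has been described under a nondegeneracy condition on the Hessian [6, 14]. Convergence rates for the related Bregman and hard-thresholding methods assume convexity or a Polyak–Łojasiewicz-type inequality [7, 15, 16]. The guarantees for magnitude pruning in [12, 17] concern networks with random weights.

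**Remark 1.1 (Difference from layerwise refitting).** The existence of a sparse fit is not at issue. A basic solution of a linear system reproduces a neuron on $N$ samples with $N$ weights, and Net-Trim [1] refits each layer by a convex program. Such methods solve new optimization problems after training. Our results concern the training iterates themselves.

## 2 The gRDA algorithm

Write the parameters as $\mathbf w=(W,b)$. Here $W=(W^1,\dots,W^L)$ collects $L\le m$ weight matrices, each with at most $m$ rows and $m$ columns, and with $d$ entries in total. The vector $b\in\mathbb R^{d_0}$ holds everything else, such as biases and thin input and output layers. The norms $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_2$ are entrywise, and $\|W\|_*$ is the sum of the nuclear norms of the layers. Let
$$
\operatorname{tail}_r(M)=\min\{\|M-P\|_*:\operatorname{rank}P^l\le r\text{ for all }l\}.
$$

The loss is $\ell(\mathbf w)=\mathbb E f(\mathbf w;Z)$, where $Z$ is a random training example, and $\nabla f$ denotes the output of backpropagation. With independent copies $Z_n$ of $Z$ and the entrywise soft threshold $\mathcal S_g(v)=\operatorname{sign}(v)(|v|-g)_+$, the algorithm is
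$$
\mathbf v_{n+1}=\mathbf v_n-\gamma\nabla f(\mathbf w_n;Z_{n+1}),\qquad \mathbf w_n=\mathcal S_{g_n}(\mathbf v_n),\qquad g_n=c\gamma^{1/2}(n\gamma)^\mu. \tag{gRDA}
$$
All parameters are trained and thresholded. We write $W_n$ and $V_n$ for the matrix parts of $\mathbf w_n$ and $\mathbf v_n$, and $W^{\rm init}$ for the random initial matrices. A *cold start* takes $\mathbf v_0$ to be the random initialization. A *warm start* takes $\mathbf v_0=\mathbf w^{SGD}$, a network already trained from that initialization by any method.

Fix $\mu\in(1/2,1]$ and let $\sigma$ be the scale of the initialization. We parametrize $c$ by $c\gamma^{1/2}=\sigma T^{-\mu}$. Then $g_n=g(n\gamma)$ with $g(t)=\sigma(t/T)^\mu$, so $T$ is the time at which the threshold reaches the size of a typical weight. We keep $T$ fixed as $\gamma\to0$.

## 3 Theoretical analysis

Let $G(\mathbf w)=\mathbb E\nabla f(\mathbf w;Z)$, and let $\mathcal D(\mathbf w)$ be the convex hull of all limits of $G(\mathbf w')$ as $\mathbf w'\to\mathbf w$, including $G(\mathbf w)$ itself. For a smooth network, $\mathcal D=\{\nabla\ell\}$. We write $y_W$ for the matrix part of $y\in\mathcal D(\mathbf w)$. Let $\Omega$ be a fixed closed set that contains the iterates; the whole space is allowed.

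**(A1)** The entries of $W^{\rm init}$ are independent $\mathcal N(0,\sigma^2)$.

**(A2)** The loss is nonnegative and locally Lipschitz, and $\nabla f(\mathbf w;Z)$ is bounded for bounded $\mathbf w$. Along every absolutely continuous curve, for almost every $t$, $\frac{d}{dt}\ell(\mathbf w(t))=\langle y,\dot{\mathbf w}(t)\rangle$ for all $y\in\mathcal D(\mathbf w(t))$.

**(A3)** For some integer $r\ge1$ and some $\tau\ge0$, $\operatorname{tail}_r(y_W)\le\tau$ for all $\mathbf w\in\Omega$ and $y\in\mathcal D(\mathbf w)$.

One part of the theorem also uses the following condition.

**(A4)** $\|y_W\|_*\le J\,\ell(\mathbf w)$ for all $\mathbf w\in\Omega$ and $y\in\mathcal D(\mathbf w)$.

Put $D=rLm\log d$ and assume $D\le d$. Choose a reference time $t_1\in[0,T]$, set $n_1=\lfloor t_1/\gamma\rfloor$ and $\Delta=V_{n_1}-W^{\rm init}$, and define
$$
B=D+d_0+\frac{\|\Delta\|_2^2}{\sigma^2}+\frac{\sqrt m\,\|\Delta\|_*}{\sigma}+\frac T{\sigma^2}\big(\ell(\mathbf w_{n_1})+\sigma\sqrt m\,\tau\big). \tag{1}
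$$
For a warm start we take $t_1=0$, so that $B$ is known before pruning begins.

The algorithm runs until the threshold is $\sigma U$, where $2\le U\le\sqrt{2\log d}$. The target density and the final window of iterations are
$$
\rho=\mathbb P(|\mathcal N(0,1)|>U),\qquad I=\{n:U-1/U\le g_n/\sigma\le U\}.
$$
Throughout, $K$ denotes constants that depend only on $\mu$, and $x\lesssim y$ means $x\le KU^Ky$. Since $U^2\le2\log(1/\rho)$, the hidden factor is polylogarithmic in $1/\rho$.

**Theorem 3.1.** *Assume (A1) and fix $r$. With probability at least $1-1/d$ over $W^{\rm init}$, the following is true for every loss satisfying (A2)–(A3) and every choice of $\mathbf v_0,T,t_1,U$. As $\gamma\to0$, statements (a)–(d) hold with probability tending to one over the sampling.*

*(a) Loss. For all $n_1\le n\le\max I$,*
$$
\ell(\mathbf w_n)\lesssim\frac{\sigma^2B}{T\rho}.
$$

*(b) Mask and sparsity. Let $H_n$ be the number of entries at which $W_n$ and $\mathcal S_{g_n}(W^{\rm init})$ have different signs in $\{-1,0,1\}$. Then*
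$$
\frac1{|I|}\sum_{n\in I}H_n\lesssim\sqrt{\frac{dB}{\rho}}+\frac B{\rho^2},\qquad \frac1{|I|}\sum_{n\in I}\|W_n\|_0\lesssim\rho d+\frac B{\rho^2}.
$$

*(c) Mass. For every $n\in I$, $\ \|W_n\|_1/\sigma\lesssim\rho d+B/\rho$.*

*(d) If (A4) also holds, then for every $n\in I$,*
$$
\|W_n\|_0\lesssim\rho d+(1+J\sigma\sqrt m)\frac B\rho.
$$

The proof is in Appendix B.

**Remark 3.2 (Condition (A2)).** Bolte and Pauwels [5] prove this chain rule for backpropagation through locally Lipschitz operations that are definable in a common o-minimal structure. On a finite training set it therefore holds for networks built from ReLU, GELU, tanh, softmax and layer normalization, with the square or cross-entropy loss.

**Remark 3.3 (Condition (A3)).** For a fully connected layer, the corresponding block of $G$ is $\sum_{i\le N}\delta_i\mathbf x_i^\top$. The layer inputs $\mathbf x_i$ are continuous in $\mathbf w$ and the vectors $\delta_i$ are locally bounded. Limits and convex combinations therefore have their rows in the span of the $\mathbf x_i(\mathbf w)$. So **(A3) holds automatically on the whole space with $r=N$ and $\tau=0$**, and parts (a)–(c) need no assumption on the pruning trajectory. A matrix shared over $P$ positions has $r=NP$.

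When $N$ exceeds the width, (A3) is a real assumption of approximate low rank, of the kind exploited in [22]. The proof does not use finiteness of the sample. If $Z$ is drawn from the population and $\ell$ is the excess risk, part (a) bounds the excess test loss.

**Remark 3.4 (Condition (A4)).** The gradient of the cross-entropy with respect to the logits has $\ell_1$ norm at most twice the loss. So (A4) holds if the gradient of each logit has nuclear norm at most $J/2$ on $\Omega$. In the feature-learning scaling of [21], $J\sigma\sqrt m=O(1)$ at fixed depth, provided the normalized spectral norms of the layers stay bounded. We do not prove that they do.

**Remark 3.5 (The exponent $\mu$).** In [10], the choice $\mu>1/2$ makes the threshold outgrow the sampling noise. Here it has a different role: it is exactly the condition for $\int_0^T\dot g^2\,dt$ to be finite.

## 4 How sparse gRDA gets

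For a trained network $\mathbf w^{SGD}$, let $\Delta^{SGD}=W^{SGD}-W^{\rm init}$ and
$$
\beta=\frac1d\Big(D+d_0+\frac{\|\Delta^{SGD}\|_2^2}{\sigma^2}+\frac{\sqrt m\,\|\Delta^{SGD}\|_*}{\sigma}\Big).
$$
Consider $m\times m$ layers with $\sigma^2\asymp1/m$, $r=N$ and $d_0=O(NLm)$. If each layer travels a distance $\Lambda\sqrt N$ under gradient flow, its displacement has nuclear norm at most $\Lambda N$. Then
$$
\beta=O\big((\Lambda^2+\log d)\,N/m\big).
$$
The case $\Lambda\asymp1$ lets each layer change by its own spectral norm in $N$ directions, far outside the lazy regime.

### 4.1 The cube-root and square-root laws

**Corollary 4.1.** *Assume (A1)–(A3), and let $\beta$ be below a small absolute constant. Take any positive $\varepsilon\ge\ell(\mathbf w^{SGD})+\sigma\sqrt m\,\tau$, and run gRDA from a warm start with $T=\sigma^2\beta d/\varepsilon$. With the probabilities of Theorem 3.1, $\ell(\mathbf w_n)\lesssim\varepsilon/\rho$ for all $n\le\max I$. Moreover:*

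1. *For $\rho=\beta^{1/3}$, the average of $\|W_n\|_0/d$ over $I$ is $\lesssim\beta^{1/3}$.*
2. *For $\rho\ge\beta^{1/3}$, the average of $H_n/(\rho d)$ over $I$ is $\lesssim(\beta/\rho^3)^{1/2}$.*
3. *For $\rho=\beta^{1/2}$ and under (A4), $\|W_n\|_0/d\lesssim(1+J\sigma\sqrt m)\beta^{1/2}$ for every $n\in I$.*

This follows from Theorem 3.1 because $B\le2\beta d$. The iterates themselves trace a path of low loss from the dense solution to the sparse one. This is the connectivity that [10] observed by fitting curves between the two.

The next result treats a cold start when gradient flow converges exponentially, the situation used in [10] to motivate its Hessian assumption.

**Corollary 4.2.** *Assume (A1)–(A3) with $\tau=0$, and let $G=\nabla\ell$ be locally Lipschitz. Suppose gradient flow from the random initialization converges to a point $\mathbf w^{SGD}$ with zero loss and no zero coordinate, near which $\|\nabla\ell\|_2^2\ge2\eta\ell$ for some $\eta>0$. Then for all sufficiently small $\varepsilon$, Corollary 4.1 also holds for a cold start, with the loss bound valid from a time $t_1=O(\log T)$ on.*

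The condition near $\mathbf w^{SGD}$ is used only to enter the valley. Nothing is assumed about the rest of the valley.

### 4.2 A matching lower bound

Let $N$ divide $m$, and take one $m\times m$ matrix with $\sigma^2=1/m$. Split the columns into $N$ equal groups. Let $\mathbf x_i$ be the unit vector proportional to the indicator of group $i$, let $\mathbf a=m^{-1/2}\mathbf 1$, and set
$$
\ell(W)=\frac1N\sum_{i=1}^N\log\big(1+e^{-\mathbf a^\top W\mathbf x_i}\big).
$$
Conditions (A2)–(A4) hold on the whole space with $r=1$, $\tau=0$ and $J\sigma\sqrt m=1$.

**Theorem 4.3.** *With probability tending to one as $m\to\infty$, the following hold.*

1. *For every $\varepsilon\in(0,0.1]$, gradient flow reaches a point $\mathbf w^{SGD}$ with loss at most $\varepsilon$ and $\beta\le K(\log m+N\log^2(1/\varepsilon))/m$.*
2. *From a cold start or a warm start at that point, and for any learning rates and thresholds, every gRDA iterate with loss at most $0.1$ satisfies*
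$$
\frac{\|W_n\|_0}{d}\ge\frac19\sqrt{\frac N{m\log m}}.
$$

Thus the square-root law cannot be improved beyond logarithmic factors by any tuning. The proofs of Corollary 4.2 and Theorem 4.3 are in Appendix C.

## 5 Discussion and future work

For wide networks, gRDA does what directional pruning was designed to do: it reaches vanishing density at small loss with no retraining. Well above the cube-root density, its mask is essentially fixed by the initialization. The sparsity can then be predicted from the Gaussian tail, and the data mainly determine the values of the surviving weights.

The results have limits. They require the rank of the gradients, exact or approximate, to be small relative to the width. They are asymptotic in the learning rate, and the logarithmic factors are not optimized. We do not know whether the square-root law holds for standard architectures without (A4). By Theorem 3.1(c), it does hold for the $\ell_1$ mass.

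## Broader Impact

This work is theoretical. Guarantees for pruning may help reduce the memory and energy used by trained models. A bound on the average loss does not ensure that a pruned model behaves the same on rare inputs.

# APPENDIX

## A Preliminary results

Let $\xi=W^{\rm init}/\sigma$. Let $\varphi$ be the standard normal density, and put
$$
Q(x)=\int_x^\infty\varphi,\qquad \psi(x)=\int_x^\infty Q=\mathbb E(\xi_j-x)_+,\qquad h=\varphi/Q,\qquad\rho_u=2Q(u).
$$
We use that $0<h'<1$ on $\mathbb R$ [18], that $u\le h(u)\le u+1$ for $u\ge0$, and that $\rho_u=\exp(-\int_0^uh)$. Note that $\rho=\rho_U$. Gaussian concentration, the Sudakov–Fernique inequality, symmetrization and contraction are used in their standard forms [13].

### A.1 A uniform law for the initialization

Let $\chi$ clip each entry to $[-1,1]$, and define
$$
q(M)=D+\sqrt D\,\|\chi(M)\|_2+\sqrt m\operatorname{tail}_r(M).
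$$
Let $\mathcal A$ consist of all vectors
$$
\frac{\theta}{\sqrt m\|\theta\|_*}\ \ (\theta\ne0),\qquad \pm\frac{\chi(M)}{q(M)},\qquad\pm\frac{\chi(M)^2}{q(M)}\qquad(\theta,M\in\mathbb R^d),
$$
where squares are entrywise. Let $\|\cdot\|_{\mathcal A}$ be the atomic norm [8] whose unit ball is the closed convex hull of $\mathcal A$.

**Lemma A.1.** *For a standard Gaussian vector $z\in\mathbb R^d$, $\ \mathbb E\sup_{a\in\mathcal A}\langle z,a\rangle\le K$.*

*Proof.* Atoms of the first kind give $\max_l\|z^l\|_{\rm op}/\sqrt m$, whose mean is at most $2+\sqrt{2\log L/m}\le4$.

Let $F$ be $\chi$ or $\chi^2$. It is $2$-Lipschitz and satisfies $|F|\le|\chi|\le1$. By symmetry it suffices to treat the atoms $F(M)/q(M)$. Those with $q(M)>d$ contribute at most $\|z\|_1/d$.

For the others, choose $k\in\{D,2D,4D,\dots\}$ with $q(M)\le k\le2q(M)$. Write $M=P+R$, where each layer of $P$ has rank at most $r$ and $\sqrt m\|R\|_*\le q(M)$. The entries of $R$ are at most $d$ in absolute value. Let $\hat P$ be $P$ truncated to $[-d-1,d+1]$ and rounded down to multiples of $1/d$. Then $\chi(M)$ and $\chi(\hat P+R)$ differ by at most $1/d$ in each entry. Replacing $F(M)$ by $F(\hat P+R)$ therefore costs at most $2\|z\|_1/d$, and $\|F(\hat P+R)\|_2\le2k/\sqrt D$.

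We count the possible $\hat P$ as in [19]. By Warren's theorem [20, 2], $s\ge n$ quadratic polynomials in $n$ real variables take at most $(16es/n)^n$ sign patterns in $\{-,0,+\}^s$. The array $\hat P$ is determined by the signs of at most $5d^3$ quadratics in the $2rLm$ entries of the factors of $P$. So there are at most $e^{KD}$ pairs $(\hat P,k)$.

For a fixed pair, consider the supremum of $k^{-1}\langle z,F(\hat P+R)\rangle$ over all $R$ with $\sqrt m\|R\|_*\le k$ and $\|F(\hat P+R)\|_2\le2k/\sqrt D$. Its mean is at most $8$, by Sudakov–Fernique and the first paragraph. It is $(2/\sqrt D)$-Lipschitz in $z$. By Gaussian concentration, the positive part of the maximum over all pairs has mean at most $K$. ∎

**Lemma A.2.** *With probability at least $1-1/d$, for all $\theta\in\mathbb R^d$, all $0\le u\le\sqrt{2\log d}$ and both signs,*
$$
\Big|\sum_j\big\{(\pm\xi_j+\theta_j-u)_+-\psi(u-\theta_j)\big\}\Big|\le K(\|\theta\|_{\mathcal A}+D). \tag{A.1}
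$$

*Proof.* Since $d\le Lm^2$, we have $D\ge\sqrt d\log d$. Fix a sign and an integer $i\ge0$. Let $Y_i$ be the supremum of the left side over $u$ and over $\|\theta\|_{\mathcal A}\le2^iD$. Symmetrization, contraction and Lemma A.1 give
$$
\mathbb EY_i\le K\big(\sqrt d+\mathbb E\sup|\langle z,\theta-u\mathbf 1\rangle|\big)\le K\big(2^iD+\sqrt{d\log d}\big)\le K2^iD.
$$
The variable $Y_i$ is $\sqrt d$-Lipschitz in $\xi$. It therefore exceeds its mean by $4\cdot2^iD$ with probability at most $d^{-8\cdot4^i}$. Sum over $i$ and the two signs. ∎

This is the event in Theorem 3.1.

### A.2 Two scalar inequalities

For $u\ge0$ and $\theta\in\mathbb R$, define
$$
p=Q(u-\theta)+Q(u+\theta),\qquad s=Q(u-\theta)-Q(u+\theta),\qquad\Xi=\psi(u-\theta)+\psi(u+\theta)-2\psi(u).
$$
For the weight $\mathcal S_u(\xi_j+\theta)$, these are the probability of being nonzero, the mean sign, and the increase in mean magnitude caused by $\theta$. We have $0\le\Xi\le\theta^2$, $\partial_\theta\Xi=s$ and $\partial_u\Xi=-(p-\rho_u)$.

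**Lemma A.3.** *With $h=h(u)$ and $k(u)=h+2/h$,*
$$
0\le p-\rho_u\le h\,\Xi,\qquad \frac{s^2}p-(p-\rho_u)\le k(u)\,\Xi.
$$
*In particular, $s^2/p\le2k(u)\Xi$.*

*Proof.* All terms are even in $\theta$ and vanish at $\theta=0$, so we compare derivatives for $\theta\ge0$. Write $Q_\pm=Q(u\pm\theta)$ and $h_\pm=h(u\pm\theta)$. First,
$$
\partial_\theta p=\varphi(u-\theta)-\varphi(u+\theta)=h_-Q_--h_+Q_+\in[0,hs].
$$
Next, let $y=s/p$, so that $Q_\mp=p(1\pm y)/2$. Using $h_+\le h+\theta$ and $h_-\ge h-\theta$,
$$
\partial_\theta\Big(\frac{s^2}p-p\Big)=\frac p2(1-y^2)\big[(1+y)h_+-(1-y)h_-\big]\le p(1-y^2)(yh+\theta).
$$
Finally, $\operatorname{artanh}y=\frac12\int_{u-\theta}^{u+\theta}h(x)\,dx\ge\theta h/2$ and $(1-y^2)\operatorname{artanh}y\le y$. The last display is therefore at most $s(h+2/h)$. ∎

The next lemma compares a weight with a copy driven by a clipped force. Put
$$
\pi(M,w)=M\operatorname{sign}(w)-M^2\mathbf 1\{w\ne0\},
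$$
and note that $\pi\le1/4$.

**Lemma A.4.** *Let $M(u)$ be a bounded measurable scalar function and let $C=\chi(M)$. For $x\in\mathbb R$, set $w=\mathcal S_u(x+\int_{u_1}^uM)$ and $\tilde w=\mathcal S_u(x+\int_{u_1}^uC)$. Then, for almost every $u$,*
$$
|w-\tilde w|'\le\pi(C,\tilde w)-\pi(M,w)-\big(\tfrac12-C^2\big)_+\mathbf 1\{\operatorname{sign}w\ne\operatorname{sign}\tilde w\}.
$$

*Proof.* Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Hence $w'=(M-\operatorname{sign}w)\mathbf 1\{w\ne0\}$ almost everywhere, and similarly for $\tilde w$.

Where both weights vanish, both sides are zero. Where both are positive,
$$
\pi(C,\tilde w)-\pi(M,w)=(M-C)(M+C-1)\ge|M-C|\ge|w-\tilde w|'.
$$
The case where both are negative is symmetric.

Where the signs differ, $|w-\tilde w|=|w|+|\tilde w|$, and
$$
|w|'+\pi(M,w)=-(M\operatorname{sign}w-1)^2\mathbf 1\{w\ne0\},\qquad|\tilde w|'-\pi(C,\tilde w)=-(1-C^2)\mathbf 1\{\tilde w\ne0\}.
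$$
At least one indicator equals one. Both $(M\operatorname{sign}w-1)^2$ and $1-C^2$ are at least $(1-|C|)^2\ge(\frac12-C^2)_+$. ∎

### A.3 The small learning rate limit

A *gRDA flow* is an absolutely continuous solution of
$$
\dot{\mathbf v}\in-\mathcal D(\mathbf w),\qquad\mathbf w=\mathcal S_{g(t)}(\mathbf v),\qquad\mathbf v(0)=\mathbf v_0.
$$
The following compactness argument is standard; compare [4, 9].

**Lemma A.5.** *Assume (A2) and fix a finite horizon. There are events $\mathcal E_\gamma$ with probability tending to one and with the following property. For any $\gamma_i\to0$ and any outcomes in $\mathcal E_{\gamma_i}$, a subsequence of the paths $t\mapsto\mathbf v_{\lfloor t/\gamma_i\rfloor}$ converges uniformly to a gRDA flow.*

*Proof.* Along a flow, (A2) gives
$$
\frac{d\ell}{dt}=-\langle\dot{\mathbf v},\dot{\mathbf w}\rangle=-\|\dot{\mathbf w}\|_2^2-\dot g\langle\operatorname{sign}\mathbf w,\dot{\mathbf w}\rangle\le-\tfrac12\|\dot{\mathbf w}\|_2^2+\tfrac12(d+d_0)\dot g^2.
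$$
Since $\ell\ge0$ and $\dot g^2$ is integrable, all flows obey a common bound $\|\mathbf w\|_2\le R_0$ up to the horizon.

Stop the iterates when $\|\mathbf w_n\|_2>R_0+1$. Until then the gradients are bounded. Let $\mathcal E_\gamma$ be the event that the stopped martingale $\gamma\sum_n\{\nabla f(\mathbf w_n;Z_{n+1})-G(\mathbf w_n)\}$ stays within $\gamma^{1/4}$ of zero. Its probability tends to one by Doob's inequality.

On $\mathcal E_\gamma$, the stopped paths are within $o(1)$ of the stopped equi-Lipschitz paths $\mathbf v_0-\int_0^tG(\mathbf w_{\lfloor t'/\gamma\rfloor})\,dt'$. Pass to a subsequence along which the paths and the stopping times converge. The map $\mathcal D$ is locally bounded and has a closed graph and convex values. By the convergence theorem for differential inclusions [3, Section 1.4], the limit is a flow up to the limiting stopping time. It obeys the bound $R_0$, so the iterates are eventually never stopped. ∎

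## B Proof of Theorem 3.1

Work on the event of Lemma A.2. Steps 1–5 prove the bounds for any gRDA flow that stays in $\Omega$, with $B$ evaluated on the flow at time $t_1$. Step 6 passes to the iterates.

**Step 1. A clipped copy of the network.** Divide all parameters by $\sigma$, and use $u=(t/T)^\mu$ as time. Primes denote derivatives in $u$. Set
$$
u_1=(t_1/T)^\mu\le1,\qquad \lambda(u)=T\frac{du}{dt}=\mu u^{1-1/\mu},\qquad\nu=\min(\lambda,\mu),\qquad E=\frac{T\ell}{\sigma^2}.
$$
Both $\lambda$ and $\nu$ are nonincreasing, they agree for $u\ge1$, and
$$
\lambda\ge\nu\ge\frac1{2U}\ \text{ on }(0,U],\qquad\int_0^U\lambda\le KU. \tag{B.1}
$$

Let $M=V'$ be the force on the matrix entries. The chain rule gives $E'=-\lambda\langle\mathbf v',\mathbf w'\rangle$. Each coordinate of $b$ contributes at most $\lambda/4$, so
$$
E'\le\lambda\Big(\sum_j\pi(M_j,W_j)+d_0\Big). \tag{B.2}
$$
Also $\lambda M=-Ty_W/\sigma$ for some $y\in\mathcal D$. By (A3),
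$$
\lambda\sqrt m\operatorname{tail}_r(M)\le B. \tag{B.3}
$$

Define
$$
C=\chi(M),\qquad\Theta(u)=\frac\Delta\sigma+\int_{u_1}^uC,\qquad\tilde W=\mathcal S_u(\xi+\Theta),\qquad X=\sum_j\Xi(u,\Theta_j).
$$
Write $q=q(M(u))$, and write $p_j,s_j,\Xi_j$ for the functions of Section A.2 at $(u,\Theta_j)$. By the definition of the atomic norm,
$$
\|C\|_{\mathcal A}\le q,\qquad\|C^2\|_{\mathcal A}\le q,\qquad\|\Theta(u)\|_{\mathcal A}\le B+\int_{u_1}^uq. \tag{B.4}
$$

We study the energy
$$
\Phi=E+\lambda\|W-\tilde W\|_1+\nu X,
$$
whose three terms are nonnegative. It starts at $\Phi(u_1)\le B$. If $u_1=0$, this is understood as a limit: $M$ is bounded, so the middle term is $O(u^{2-1/\mu})$ as $u\to0$.

Lemma A.4 and (B.2) give
$$
\Phi'\le\lambda(\Pi-\mathcal R+d_0)+\nu\sum_j\big\{C_js_j-(p_j-\rho_u)\big\}, \tag{B.5}
$$
where
$$
\Pi=\sum_j\pi(C_j,\tilde W_j),\qquad\mathcal R=\sum_j\big(\tfrac12-C_j^2\big)_+\mathbf 1\{\operatorname{sign}W_j\ne\operatorname{sign}\tilde W_j\}.
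$$

**Step 2. Replacing the signs by their means.** With $c^\pm=\pm C-C^2$,
$$
\Pi=\sum_\pm\sum_jc_j^\pm\,\mathbf 1\{\pm(\xi_j+\Theta_j)>u\}.
$$
Set $\delta=U^{-2}\le1/4$ and $\kappa=\delta/(24U)$. By convexity, for all real $c$ and $x$,
$$
c\,\mathbf 1\{x>0\}\le\frac{(x+\kappa c)_+-x_+}{\kappa}.
$$
Apply (A.1) at $\theta=\pm\Theta+\kappa c^\pm$ and at $\theta=\pm\Theta$. These vectors depend on $\xi$, which is allowed because (A.1) is uniform. Using (B.4) and $D\le q$,
$$
\Pi\le\frac1\kappa\sum_\pm\sum_j\big\{\psi(u\mp\Theta_j-\kappa c_j^\pm)-\psi(u\mp\Theta_j)\big\}+KU^3(\|\Theta\|_{\mathcal A}+q).
$$

We claim that $\psi''=\varphi\le6Up_j$ within distance $2\kappa$ of either point $u\mp\Theta_j$. Let $x_0=u-|\Theta_j|\le U$, so that $p_j\ge Q(x_0)$. If $x_0\le1$, use $\varphi\le3Q(1)$. If $x_0>1$, the density on these intervals is at most
$$
\varphi(x_0-2\kappa)\le e^{2\kappa U}h(x_0)Q(x_0)\le6Up_j.
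$$

Since $|c_j^\pm|\le2|C_j|\le2$, Taylor's formula bounds the two second-order terms for entry $j$ by $24\kappa Up_jC_j^2=\delta p_jC_j^2$ in total. The first-order terms sum to $C_js_j-p_jC_j^2$. Hence
$$
\Pi\le\sum_j\big\{C_js_j-(1-\delta)p_jC_j^2\big\}+KU^3(\|\Theta\|_{\mathcal A}+q). \tag{B.6}
$$

**Step 3. The growth rate of the energy.** Insert (B.6) into (B.5). For each $j$, set aside the term $-\lambda\delta p_jC_j^2\le-\lambda\delta\rho_uC_j^2$. What remains for entry $j$ is
$$
(\lambda+\nu)C_js_j-\lambda(1-2\delta)p_jC_j^2-\nu(p_j-\rho_u).
$$
Maximize over $C_j$ and apply Lemma A.3. For $u\ge1$, where $\nu=\lambda$, the result is at most
$$
\nu\big\{(1+4\delta)s_j^2/p_j-(p_j-\rho_u)\big\}\le(1+8\delta)k(u)\,\nu\,\Xi_j.
$$
For $u<1$ it is at most $2\lambda s_j^2/p_j\le4k(u)\lambda\,\Xi_j$.

Define $\alpha=4k\lambda/\mu$ on $(0,1)$ and $\alpha=(1+8\delta)k$ on $[1,U]$. Since $\nu X\le\Phi$,
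$$
\Phi'\le\alpha\Phi+\lambda\big\{-\delta\rho_u\|C\|_2^2-\mathcal R+d_0+KU^3(\|\Theta\|_{\mathcal A}+q)\big\}. \tag{B.7}
$$

Let $\omega(u)=\exp(-\int_0^u\alpha)$. We have $\alpha\ge h$, and
$$
\int_0^1\alpha\le K,\qquad\int_1^Uk\le\log\frac1\rho+2\log U,\qquad8\delta\int_1^Uk\le20.
$$
Therefore
$$
\frac{\rho}{KU^2}\le\omega(u)\le\rho_u\qquad(0\le u\le U). \tag{B.8}
$$
This is the amplification factor $\tilde O(1/\rho)$ announced in Section 1.1.

**Step 4. Closing the estimate.** Multiply (B.7) by $\omega$ and integrate from $u_1$ to $u$. Since $\omega\lambda$ is nonincreasing, (B.4) and Fubini's theorem give $\int\omega\lambda\|\Theta\|_{\mathcal A}\le KUB+U\int\omega\lambda q$. Together with (B.1), (B.3) and the definition of $q$, this yields
$$
\omega(u)\Phi(u)+\int_{u_1}^u\omega\lambda\big(\delta\rho_x\|C\|_2^2+\mathcal R\big)dx\le KU^5B+KU^4\int_{u_1}^u\omega\lambda\sqrt D\,\|C\|_2\,dx.
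$$
By Young's inequality,
$$
KU^4\sqrt D\,\|C\|_2\le\frac\delta2\rho_x\|C\|_2^2+\frac{K^2U^{10}D}{2\rho_x}.
$$
The first term is absorbed on the left. The second contributes at most $KU^{11}D$, because $\omega(x)\le\rho_x$. Now use $\omega\gtrsim\rho$, $\rho_x\ge\rho$ and (B.1) to conclude that
$$
\sup_{[u_1,U]}\Phi\lesssim\frac B\rho,\qquad\int_{u_1}^U\mathcal R\lesssim\frac B\rho,\qquad\int_{u_1}^U\|C\|_2^2\lesssim\frac B{\rho^2}. \tag{B.9}
$$

**Step 5. The four bounds for the flow.** Let $\mathcal U=[U-1/U,U]$.

*Part (a)* follows from $E\le\Phi$.

*Part (c).* By (B.1), (B.3), (B.4) and (B.9), $\|\Theta\|_{\mathcal A}\lesssim B+\sqrt{DB}/\rho\lesssim B/\rho$. For $u\in[U-3/U,U]$ we have $\psi(u)\le Q(u)/u\le K\rho$. Hence, on $\mathcal U$, (A.1) and (B.9) give
$$
\|W\|_1\le\|W-\tilde W\|_1+2d\psi(u)+X+K(\|\Theta\|_{\mathcal A}+D)\lesssim\rho d+\frac B\rho.
$$

*Part (b).* The number of entries where $W$ and $\tilde W$ differ in sign is at most $2\mathcal R+2\|C\|_2^2$. Its integral is $\lesssim B/\rho^2$.

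To compare $\tilde W$ with $\mathcal S_u(\xi)$, put $\bar\Theta_j=|\Delta_j|/\sigma+\int_{u_1}^U|C_j|$. By (B.9), $\|\bar\Theta\|_2\lesssim\sqrt B/\rho$. A difference in sign at entry $j$ forces $\big||\xi_j|-u\big|\le\bar\Theta_j$. There are two kinds of entries.

- If $|\xi_j|\le U-2/U$, a difference on $\mathcal U$ requires $\bar\Theta_j\ge1/U$. At most $U^2\|\bar\Theta\|_2^2\lesssim B/\rho^2$ entries satisfy this.
- The remaining entries number at most $U\|\mathcal S_{U-3/U}(\xi)\|_1\lesssim\rho d+D$, by (A.1). Each differs for a time at most $2\bar\Theta_j$. By Cauchy–Schwarz, their total time is $\lesssim\sqrt{dB/\rho}+B/\rho$.

Since $|\mathcal U|=1/U$, this proves the first bound in (b) for the average over $\mathcal U$. The second bound follows from $\|\mathcal S_u(\xi)\|_0\lesssim\rho d+D$ on $\mathcal U$ and from $\sqrt{dB/\rho}\le\rho d+B/\rho^2$.

Both bounds remain true if every entry with $|V_j|=u$ is also counted. Indeed, $|M_j|=1$ almost everywhere on that set, so there are at most $\|C\|_2^2$ such entries.

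*Part (d).* For $x\le U$,
$$
\psi(x-1/U)-\psi(x)\le\frac{Q(x-1/U)}U\le e^4\,\frac{Q(x+1/U)}U\le e^4\psi(x).
$$
Take $x=u-|\theta_j|$ and apply (A.1) at the thresholds $u-1/U$ and $u$. For all $\theta\in\mathbb R^d$ and $u\in\mathcal U$, this gives
$$
\|\mathcal S_u(\xi+\theta)\|_0\le U\|\mathcal S_{u-1/U}(\xi+\theta)\|_1\le KU\big(\|\mathcal S_u(\xi+\theta)\|_1+\sqrt m\|\theta\|_*+D\big). \tag{B.10}
$$
The flow runs for a time at most $TU^2$. By (A4) and part (a),
$$
\sqrt m\,\|V-\xi\|_*\le B+\frac{\sqrt m}\sigma\,J\,TU^2\sup_{[u_1,U]}\ell\lesssim(1+J\sigma\sqrt m)\frac B\rho. \tag{B.11}
$$
Now (d) follows from (c), (B.10) and (B.11).

**Step 6. From the flow to the iterates.** Suppose one of the bounds, with a suitably enlarged constant, fails with probability bounded away from zero along a sequence $\gamma_i\to0$. By Lemma A.5, we can choose outcomes on which it fails and whose paths converge uniformly to a flow. This flow stays in $\Omega$, because $\Omega$ is closed.

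The quantities $B$, $\ell$, $\|W\|_1$ and $\|V-\xi\|_*$ converge, so (a), (c) and (B.11) eventually hold for the iterates. Inequality (B.10) applies to the iterates directly, which gives (d).

For (b), fix a time. Every entry with $|V_j|\ne u$ eventually has the same sign in the iterates as in the flow, and the other entries were counted in Step 5. The reverse Fatou lemma then bounds the limiting average over $I$. Averages in $t$ and in $u$ are comparable, because $dt/du$ varies by a factor at most $4/3$ on $\mathcal U$. Each case gives a contradiction. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 4.2

Small $\varepsilon$ means large $T=\sigma^2\beta d/\varepsilon$. By Theorem 3.1 and Lemma A.5, it suffices to find $t_1$ at which the cold-start flow has $B<2\beta d$. Constants in this proof may depend on the problem but not on $T$.

Take a small ball around $\mathbf w^{SGD}$ on which no coordinate vanishes and $\|\nabla\ell\|_2^2\ge2\eta\ell$. Since $\ell\ge0$ and $\nabla\ell$ is locally Lipschitz, we also have $\|\nabla\ell\|_2=O(\sqrt\ell)$ there. Fix a large $t_0\ge1$. As $T\to\infty$, the gRDA flow converges to gradient flow on $[0,t_0]$, by Grönwall's inequality.

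For $t\ge t_0$ we have $\dot g=O(T^{-\mu})$. While the flow stays in the ball,
$$
\frac{d\ell}{dt}\le-\eta\ell+O(T^{-2\mu}),\qquad\|\dot{\mathbf w}\|_2=O\big(\sqrt\ell+T^{-\mu}\big).
$$
Put $t_1=t_0+2\eta^{-1}\log T$. The distance travelled in the ball during $[t_0,t_1]$ is $O\big(\sqrt{\ell(\mathbf w(t_0))}+T^{-\mu}\log T\big)$. If $t_0$ and then $T$ are large, the flow therefore stays in the ball, and $\mathbf v(t_1)$ is as close to $\mathbf w^{SGD}$ as we wish. Moreover, $T\ell(\mathbf w(t_1))=O(T^{1-2\mu})\to0$. By (1), $B<2\beta d$. ∎

### C.2 Proof of Theorem 4.3

Write $f_i=\mathbf a^\top W\mathbf x_i$. With probability tending to one, all initial logits satisfy $|f_i|\le1$, and all entries of $W^{\rm init}$ are at most $3\sqrt{(\log m)/m}$ in absolute value.

*Part 1.* The matrices $\mathbf a\mathbf x_i^\top$ are orthonormal. Under gradient flow, every logit therefore solves $\dot f_i=1/\{N(1+e^{f_i})\}$. The order of the logits is preserved, and the smallest one increases the most. Stop when it equals $\log(1/\varepsilon)$. The loss is then at most $\varepsilon$. The displacement has rank one and norm at most $\sqrt N(1+\log(1/\varepsilon))$, which gives the bound on $\beta$.

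*Part 2.* Every update is a combination of the matrices $\mathbf a\mathbf x_i^\top$. So $V_n-W^{\rm init}$ is constant on each of the $N$ column blocks.

Suppose $\ell(W_n)\le0.1$. Since $\log(1+e^{-1})>0.3$, at least $2N/3$ logits are at least one. In each of the corresponding blocks, the entries of $W_n$ sum to at least $m/\sqrt N$.

In such a block, either all $m^2/N$ entries are positive or some entry is nonpositive. In the second case every entry is at most $6\sqrt{(\log m)/m}$, because soft thresholding is $1$-Lipschitz. In both cases the block has at least $m^{3/2}/(6\sqrt{N\log m})$ nonzero entries. Summing over these blocks and dividing by $d=m^2$ proves the claim. ∎
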